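# Path length characterizes the overfitting of greedy decision trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for decision trees on real-valued features count every partition that a tree can realize. With $\ell$ features and $m$ examples, they charge about $\ln(\ell m)$ per node, however the tree was grown. We prove that greedy trees cost less. For every distribution with two classes, and simultaneously for all trees whose thresholds are chosen by the Gini index, the deviation between the empirical and true contents of the leaves is $O(N\ln \ell+P\ln\ln(\ell m))$. Here $N$ is the number of internal nodes and $P$ is the sum of the depths of the leaves. Conversely, for every large structure, every $\ell\ge N$ and large $m$, some distribution makes CART deviate by $\Omega(N\ln\ell+P)$. Globally optimized trees can deviate by $\Omega(N\ln m)$, so greedy growth can reduce the dependence on the sample size exponentially. We also derive a pruning rule that satisfies an oracle inequality at the improved rate without validation data.

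## 1 Introduction

Most decision trees are grown greedily and then pruned [Breiman et al., 1984]. To prune without cross-validation, one needs to know how much each candidate subtree has overfitted.

Leboeuf et al. [2020] approached this question by counting the partitions that a tree structure can realize. They hoped to replace the number of leaves, which CART uses, by a justified measure of complexity. Their count gives a penalty of order $N\ln(\ell m)$, and in their experiments the complexity term was so heavy that the training errors had to be reweighted.

Such a count protects against a learner that searches through all trees. CART optimizes one threshold at a time and never revisits it. At the root, the law of the iterated logarithm shows that this search costs only $\ln\ln m$. Below the root, the examples have already been selected using their own labels, and the classical argument no longer applies.

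Our goal is to determine what the whole recursion costs. Let $L_v$ be the number of leaves below node $v$, and let $\Lambda\approx\ln(\ell m)$. We prove that, up to a universal constant, the logarithm of the growth function can be replaced by
$$N\ln(2\ell)+\sum_v\min\{\Lambda,\ L_v\ln\Lambda\}.$$
This requires no assumption on the distribution, no sample splitting and no change to CART. The cost per node is $O(\ln\ell+\ln\Lambda)$ at bounded depth, and $O(\ln\ell+\ln^2\Lambda)$ for complete trees of any size.

We also prove that the sum $\sum_vL_v$ is necessary. The worst-case overfitting of CART therefore depends on the shape of the tree: it is nearly linear in $N$ for a complete tree and can be quadratic for a decision list.

The proof counts only those trees that become greedy when the data are tilted slightly in their own favor. Its main step shows that such tilts can move a threshold to very few places, whatever the signal.

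## 2 Related Work

Leboeuf et al. [2020, 2022] bounded the growth function of every tree structure and combined it with the risk bound of Shawe-Taylor et al. [1998]. Gey and Nédélec [2005] proved oracle inequalities for pruning, with a factor $\ln m$ when one sample is used both to grow and to prune. Wager and Walther [2015] proved concentration uniformly over adaptively chosen leaves, again at a logarithmic cost in $m$.

Recent analyses of CART use greediness to control the approximation error, but control the estimation error by uniform concentration [Klusowski and Tian, 2024; Mazumder and Wang, 2023; Xu, Cai and Tan, 2026]. For globally optimal trees, Xu, Ghosh and Tan [2026] obtain the estimation term $N\ln(\ell m)/m$.

The iterated logarithm for one split on pure noise goes back to Darling and Erdős [1956]. Cattaneo et al. [2025] use this behavior to prove lower bounds for recursive partitioning under a constant signal. Neufeld et al. [2022] give tests conditional on a CART tree in a Gaussian model. Quinlan and Cameron-Jones [1995] observed experimentally that more thorough search can hurt generalization.

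We know of no earlier distribution-free bound for recursively grown trees that replaces $\ln m$ by $\ln\ln m$, or that identifies the role of the path length.

## 3 Definitions and notation

The sample $S$ consists of $m$ independent examples $(\mathbf x,y)$ from a distribution $D$ on $\mathbb R^\ell\times\{0,1\}$. We write $S(Z)$ for the number of examples in a set $Z$. The letters $C,c$ denote positive universal constants whose values may change.

Internal nodes are simply called *nodes*. A node with feature $i$ and threshold $\theta$ sends $\mathbf x$ left if $x^i\le\theta$. The *structure* $T$ of a tree $t$ is its underlying ordered binary tree, with $N$ nodes and $L=N+1$ leaves.

The *impurity* of $a$ examples of class 1 and $b$ examples of class 0 is $ab/(a+b)$, which is half their weighted Gini index. The empty set has impurity 0. The impurity of a split or a tree is the sum over its parts.

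**Definition 1 (Greedy tree).** Consider a feature and a sample containing both classes. A threshold is *optimal* if it minimizes the impurity among thresholds on that feature that leave both sides non-empty. A tree is *greedy* if each threshold is optimal for the feature used at its node and the examples reaching that node.

The choice of features, the tie-breaking and the position of a threshold between consecutive values are arbitrary. The *CART tree* also optimizes the feature and is grown fully. All its prunings are greedy.

**Definition 2 (Deviation).** The *cells* of $t$ are the $2L$ sets $A\times\{y\}$, where $A$ is the region of a leaf. The *deviation* of $t$ is
$$\Delta(t)=\sum_{\text{cells }Z}\Big(\sqrt{S(Z)}-\sqrt{mD(Z)}\Big)^2 .$$
The same formula defines the deviation of any finite partition.

Thus $\Delta(t)/m$ is a squared Hellinger distance. It controls both the classification risk and the estimates of class probabilities (Corollaries 8 and 11).

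**Definition 3 (Path length and greedy complexity).** The *path length* of $T$ is $P_T=\sum_vL_v$, which equals the sum of the depths of its leaves. For $\delta\in(0,1)$ and $\Lambda=3+\ln(\ell m/\delta)$, the *greedy complexity* of $T$ is
$$\Gamma(T)=N\ln(2\ell)+\sum_v\min\{\Lambda,\ L_v\ln\Lambda\}.$$

## 4 Tilted partitions as a framework

Fix a partition into $r$ cells and a sample size $n$. Put $k_Z=nD(Z)$ and $\kappa_Z=1+\lfloor\sqrt{k_Z}\rfloor$. A vector $j\in\mathbb Z^r$ is *admissible* if $|j_Z|\le\kappa_Z$ for all $Z$. Let $D_j$ be the distribution whose density with respect to $D$ is proportional to $\exp(j_Z/2\kappa_Z)$ on $Z$.

**Lemma 4 (Tilting).** For every event $E$,
$$\mathbb E\big[\mathbf 1_E\,e^{\Delta/64}\big]\le e^{r/16}\sum_{j\text{ admissible}}e^{-\|j\|^2/8}D_j^n(E).$$
In particular, $\mathbb E\,e^{\Delta/64}\le7^r$.

*Proof.* Given $S$, let $u_Z=|S(Z)-k_Z|/\kappa_Z$. Choose $|j_Z|=\min\{\kappa_Z,\lfloor u_Z\rfloor\}$, with the sign of $S(Z)-k_Z$. Using $\ln x\le x-1$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get
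$$\ln\frac{dD_j^n}{dD^n}(S)\ge\sum_Z\Big(\frac{u_Z|j_Z|}2-\frac{j_Z^2}4\Big)\ge\frac{\|j\|^2}8+\frac18\sum_Zu_Z|j_Z|.$$

Each cell contributes at most $8u_Z|j_Z|+4$ to $\Delta$. If $|j_Z|=\kappa_Z$ or $\kappa_Z=1$, this follows by bounding its contribution by $|S(Z)-k_Z|$. Otherwise $|j_Z|=\lfloor u_Z\rfloor$ and $k_Z\ge\kappa_Z^2/4$, and its contribution is at most $(S(Z)-k_Z)^2/k_Z\le4u_Z^2$.

Hence $e^{\Delta/64}\le e^{r/16}e^{-\|j\|^2/8}\,dD_j^n/dD^n$ for this $j$. Sum over all admissible $j$ and integrate over $E$. The last claim uses $\sum_{i\in\mathbb Z}e^{-i^2/8}\le1+\sqrt{8\pi}$. ∎

We will apply the lemma to each tree $t$, with $E$ essentially the event that $t$ is greedy. The number of partitions is then replaced by
$$\sum_t D^n_{t,j}(t\text{ is greedy}).\tag{1}$$
Bounding each probability by 1 recovers the usual counting argument. Sums of this kind appear in universal coding [Shtarkov, 1987] and as algorithm-dependent complexities [Grünwald and Mehta, 2019]. Our task is to bound (1) for greedy splitting.

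## 5 Analysis of greedy decision trees

### 5.1 A single node

Let $H$ be a sufficiently large integer. Consider one feature with values in $[G]=\{1,\dots,G\}$, where $G\le e^H$. Let $\mu$ be a measure on $[G]\times\{0,1\}$ of mass at most $e^H$. A subscript $y$ denotes restriction to class $y$. Put $F_y(\theta)=\mu_y([1,\theta])$ and $F=F_0+F_1$.

Call $\theta\in[G]$ a *mark* if $\lfloor F(\theta)\rfloor>\lfloor F(\theta-1)\rfloor$. A threshold is *normal* for a sample if it is a mark or a value taken by that sample.

Let $\Pi$ and $\Pi^+$ be Poisson samples with intensities $\mu$ and $H\mu$, with any joint law. For a set $\mathcal K$ of $r\ge1$ positive numbers, put
$$\omega_{\mathcal K}(d)=H\Big(1+\max_{k\in\mathcal K}\min\{d/\sqrt k,\ \sqrt k\}\Big).$$
This describes the effect of tilting cells of sizes in $\mathcal K$ on a set of mass $d$.

**Definition 5 (Plausible threshold).** A sample $S\subseteq\Pi^+$ is a *perturbation* if
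$$|S_y(I)-\Pi_y(I)|\le\omega_{\mathcal K}(\mu_y(I))$$
for all intervals $I$ and both classes $y$. A threshold is *plausible* if it is optimal and normal for some perturbation.

**Theorem 6 (Few thresholds are plausible).** With probability at least $1-e^{-H}$, there are at most $H^{Cr}$ plausible thresholds.

The proof is in Appendix A. Unless $d$ is comparable to a size in $\mathcal K$, the perturbation $\omega_{\mathcal K}(d)$ is much smaller than the sampling noise $\sqrt d$. At those distances it can only exchange nearly tied thresholds. We show that a Brownian motion with an arbitrary drift has few such ties.

### 5.2 Extension to general tree structures

**Theorem 7 (Deviation of greedy trees).** For every $D$, with probability at least $1-\delta$, every greedy tree $t$ of every structure $T$ satisfies
$$\Delta(t)\le C\big(\Gamma(T)+\ln(2/\delta)\big).$$

The proof is in Appendix B.

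We always have $\Gamma(T)\le2N\Lambda$, so for $\delta\ge1/m$ the theorem recovers the order $N\ln(\ell m)$. We also have $\Gamma(T)\le N\ln(2\ell)+P_T\ln\Lambda$. A complete tree has $L/2^h$ nodes with $L_v=2^h$, and summing over $h$ gives $\Gamma(T)=O(N\ln(2\ell)+N\ln^2\Lambda)$.

**Corollary 8 (Risk bound).** On the same event, every greedy tree that makes $k$ training errors, with any leaf labels, has true risk at most
$$\frac{2k+C\big(\Gamma(T)+\ln(2/\delta)\big)}m .$$

*Proof.* Let $R_D(t)$ be the risk. The Euclidean triangle inequality over the misclassified cells gives $\sqrt{mR_D(t)}\le\sqrt k+\sqrt{\Delta(t)}$. ∎

This has the form of the bound used by Leboeuf et al. [2020], with $\Gamma(T)$ in place of the logarithm of the growth function.

### 5.3 Lower bounds

**Theorem 9 (The path length is necessary).** Let $T$ be any structure with $N\ge C$ nodes. Let $\ell\ge N$ and $m\ge2^{CN^3}(\ln\ell)^{CN}$. There is a distribution for which, with probability at least $1/2$, the CART tree has a pruning $t$ of structure $T$ with
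$$\Delta(t)\ge c\,(N\ln\ell+P_T).$$

The proof is in Appendix C. In this range and at fixed confidence, Theorems 7 and 9 agree up to constants and a factor $\ln\ln(\ell m)$ on the path length.

The next statement shows that an iterated logarithm must appear somewhere, and that Theorem 7 fails for globally optimal trees.

**Proposition 10 (Greedy and exhaustive search).** Let $\ell=1$, let $x$ be uniform on $[0,1]$, and let $y$ be an independent fair bit. With probability tending to 1 as $m\to\infty$:

1. every greedy stump has $\Delta\ge c\ln\ln m$;
2. for any fixed structure with $N\ge2$, every tree of that structure with minimum impurity has $\Delta\ge cN\ln m$.

*Proof.* A leaf with class counts $a,b$ contributes at least $(\sqrt a-\sqrt b)^2/2\ge(a-b)^2/(4(a+b))$ to $\Delta$. The sum $V$ of these last quantities equals $m/4$ minus the impurity, so minimizing the impurity maximizes $V$.

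Order the examples by $x$. By Darling and Erdős [1956], $\max_{j<m}j^{-1}\big(\sum_{i\le j}(y_i-\frac12)\big)^2$ is asymptotic in probability to $\frac12\ln\ln m$. This proves part 1.

With probability tending to 1, the labels contain $\lfloor N/2\rfloor$ disjoint constant runs of length $\lfloor\frac12\log_2m\rfloor$. Any structure with $N$ nodes can isolate them, which gives $V\ge cN\ln m$. ∎

## 6 The pruning algorithm

For $f:\mathbb R^\ell\to[0,1]$, let $\mathcal E(f)=\mathbb E\big(f(\mathbf x)-D(y=1\mid\mathbf x)\big)^2$ be its excess squared loss. Let $\hat f_t$ predict the frequency of class 1 in each leaf of $t$. Its total squared training loss equals the impurity of $t$, and is minimal among functions constant on those leaves.

We grow the CART tree and, using the same sample, return the pruning $\hat t$ that minimizes
$$\operatorname{impurity}(t)+\lambda\,\Gamma(t),$$
where $\Gamma(t)$ is the complexity of the structure of $t$. The penalty of a node depends only on its number of leaves. Dynamic programming over nodes and leaf counts therefore finds $\hat t$ exactly, in time quadratic in the size of the tree.

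**Corollary 11 (Oracle inequality).** Let $\lambda$ be a sufficiently large universal constant. With probability at least $1-\delta$, for every pruning $t$ and every $f$ constant on its leaves,
$$\mathcal E(\hat f_{\hat t})\le2\,\mathcal E(f)+C\,\frac{\Gamma(t)+\ln(2/\delta)}m .$$

*Proof.* Let $u$ be the union of the prunings $t$ and $\hat t$. It is greedy. Leaf counts are subadditive under this union, so $\Gamma(u)\le\Gamma(t)+\Gamma(\hat t)$.

Put $g=(y-\hat f_{\hat t})^2-(y-f)^2$ and $s=\mathcal E(\hat f_{\hat t})+\mathcal E(f)$. Then $g$ is constant on the cells of $u$, $|g|\le1$, and $\mathbb E_Dg^2\le8s$. Apply $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$ to each cell, followed by Cauchy–Schwarz:
$$|\mathbb E_Dg-\mathbb E_Sg|\le2\sqrt{8s\Delta(u)/m}+\Delta(u)/m\le s/3+25\Delta(u)/m .$$
Now $\mathbb E_Dg=\mathcal E(\hat f_{\hat t})-\mathcal E(f)$, while $\mathbb E_Sg\le\lambda(\Gamma(t)-\Gamma(\hat t))/m$. Bound $\Delta(u)$ by Theorem 7. For large $\lambda$ the coefficient of $\Gamma(\hat t)$ is nonpositive, and rearranging gives the claim. ∎

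## 7 Conclusion

Up to an iterated logarithm, the worst-case deviation of a greedy tree on large samples is $N\ln\ell$ plus its path length. When $\ln\ell$ is small compared with $\ln m$, shallow or complete greedy trees satisfy better guarantees than counting all trees can provide.

Several limitations remain. Our constants are too large for numerical use. The analysis covers two classes and the Gini index, without a minimum leaf size in the threshold search. Theorem 9 concerns the Hellinger deviation and requires $m$ to be large relative to $N$. We do not know whether the iterated logarithm must multiply the path length or only the number of nodes.

## Appendix A. Proof of Theorem 6

We use the following standard facts. If $X$ is Poisson with mean $\lambda$, then $\Pr(|X-\lambda|\ge x)\le2e^{-x^2/(2\lambda+x)}$, and $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\lambda$. By the Komlós–Major–Tusnády theorem [Ethier and Kurtz, 1986, Section 7.5], a unit-rate Poisson process $\mathcal N$ and a standard Brownian motion $B$ can be coupled so that
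$$\Pr\Big(\sup_{s\le s_0}|\mathcal N(s)-s-B(s)|>C\ln s_0+x\Big)\le Ce^{-cx}\qquad(s_0\ge2,\ x>0).$$

Apply this coupling independently to the two classes. Except with probability $e^{-cH^2}$, the following hold for all intervals $I$, thresholds $\theta$ and classes $y$:
$$|\Pi_y(I)-\mu_y(I)|\le H^2\big(1+\sqrt{\mu_y(I)}\big),\qquad \Pi_y^+(I)\le H^2\big(1+\mu_y(I)\big),\tag{2}$$
$$\big|\Pi_y([1,\theta])-F_y(\theta)-B_y(F_y(\theta))\big|\le H^2.\tag{3}$$
On this event, every perturbation $S$ satisfies
$$|S_y(I)-\mu_y(I)|\le2H^2\big(1+\sqrt{\mu_y(I)}\big).\tag{4}$$

The proof has four parts: we bound near ties for Brownian motion, linearize the Gini index, localize the optimal thresholds, and count them.

### A.1 Near ties under an arbitrary drift

**Lemma 12.** Let $W$ have at most $e^H$ elements. Fix times $s:W\to[0,e^H]$, any function $\varphi:W\to\mathbb R$, and $u\ge1$. Put $X(\theta)=B(s(\theta))+\varphi(\theta)$. Call $\theta$ a *peak* if
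$$X(\theta')\le X(\theta)+H^{-2}|s(\theta)-s(\theta')|^{1/2}\quad\text{whenever }|s(\theta)-s(\theta')|\ge u.$$
Let $Y$ count the intervals $[iu,(i+1)u)$, $i\in\mathbb Z$, that contain the time of a peak. Then $\Pr(Y\ge200H^2)\le e^{-H^2}$.

*Proof.* Put $q=H^2$. Let $J$ be a set of $q$ such intervals, each meeting $s(W)$. Let $E_J$ be the set of paths for which every interval of $J$ contains a peak, and let $E'_J=E_J\cap\{Y\le9q\}$. Writing $d(\cdot)$ for the distance to the union of $J$, define
$$h=4H^{-2}\big(\sqrt{u+d}-\sqrt u\big).$$

We claim that $B\in E_J$ implies $B-h+h(0)\in E'_J$. Adding the constant $h(0)$ does not affect peaks. Peaks in $J$ survive the subtraction of $h$, because $h$ is nonnegative and vanishes there.

Now consider $\theta'$ at distance $d>3u$ from $J$. The nearest interval of $J$ contains an original peak $\theta$ at a distance in $[d,d+u]$, so $X(\theta')\le X(\theta)+H^{-2}\sqrt{d+u}$. Also $h(s(\theta'))>2H^{-2}\sqrt{d+u}$. After the subtraction, the value at $\theta$ exceeds the value at $\theta'$ by more than $H^{-2}\sqrt{d+u}$, so $\theta'$ is not a peak. At most $9q$ intervals lie within distance $3u$ of $J$, which proves the claim.

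Outside $J$, the range $[0,e^H]$ splits into at most $2q$ pieces on which $d$ is monotone. Hence
$$v:=\int_0^{e^H}(h')^2\le8qH^{-4}\ln(1+e^H)\le10qH^{-3}.$$
By the Cameron–Martin formula, the log density of the shifted law with respect to Wiener measure is, under the shifted law, Gaussian with mean $v/2$ and variance $v$. Splitting according to whether it exceeds $q$ gives
$$\Pr(E_J)\le e^q\Pr(E'_J)+e^{-qH^3/80}.$$

There are at most $e^{qH}$ sets $J$, and each path belongs to at most $\binom{9q}q$ of the sets $E'_J$. Therefore
$$\mathbb E\binom Yq=\sum_J\Pr(E_J)\le e^q\binom{9q}q+1\le70^q.$$
Markov's inequality and $\binom{200q}q\ge200^q$ finish the proof. ∎

### A.2 Linearizing the Gini index

Let $z=(a,b,a',b')$ list the counts of classes 1 and 0 on the left and then on the right. Put $n_l=a+b$, $n_r=a'+b'$ and $n=n_l+n_r$. The split decreases the impurity by $\Psi(z)^2/n$, where
$$\Psi(z)=\Big(\frac a{n_l}-\frac{a'}{n_r}\Big)\sqrt{n_ln_r}.$$
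An optimal threshold therefore maximizes $\sigma\Psi$ for some sign $\sigma$.

The derivatives of $\Psi$ along $(1,0,-1,0)$ and $(0,1,0,-1)$ are $g_1$ and $-g_0$, where
$$g_1=\frac n{2\sqrt{n_ln_r}}\Big(\frac b{n_l}+\frac{b'}{n_r}\Big),\qquad g_0=\frac n{2\sqrt{n_ln_r}}\Big(\frac a{n_l}+\frac{a'}{n_r}\Big).$$
Changing each coordinate of $z$ by a factor $1+O(x)$ changes each $g_y$ by a factor $1+O(x)$.

Write $z(\theta)$ for the counts of a perturbation $S$, and $\bar z(\theta)$ for the corresponding masses under $\mu$. Call a set of thresholds *short* if, for at least one class $y$, the function $F_y$ varies by at most $H^{30}$ on it. The thresholds at which some coordinate of $\bar z$ is below $H^{30}$ form four short sets.

The coordinates of $\bar z$ are monotone and at most $e^H$. The remaining thresholds thus split into $O(H^{13})$ intervals, called *windows*, on each of which the logarithm of every coordinate varies by at most $\varepsilon=H^{-12}$.

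Fix a window $W$ and $\theta_0\in W$. Let $M$ be the smallest coordinate of $\bar z(\theta_0)$, and put $\rho=H^2/\sqrt M\le\varepsilon$. By (4), $z(\theta)$ and $\bar z(\theta)$ agree on $W$ up to coordinatewise factors $1+O(\rho)$. In particular, every threshold of $W$ leaves both sides of $S$ non-empty.

After exchanging the classes if necessary and dividing $\Psi$ by a constant, we may assume that $g_1=1$ and $g_0=\gamma\le1$ at $\bar z(\theta_0)$. Define
$$X(\theta)=\Psi(\bar z(\theta))+(\Pi_1-\mu_1)([1,\theta])-\gamma(\Pi_0-\mu_0)([1,\theta]).$$
This process does not depend on the perturbation.

For $\theta<\theta'$ in $W$, put $I=(\theta,\theta']$, $\alpha=\mu_1(I)$, $\beta=\mu_0(I)$ and $s=\alpha+\gamma\beta$. Let $d_S$ and $d_X$ be the increments of $\Psi(z(\cdot))$ and $X$ from $\theta$ to $\theta'$. Integrating along straight segments gives
$$d_S=\hat g_1S_1(I)-\hat g_0S_0(I),\qquad \Psi(\bar z(\theta'))-\Psi(\bar z(\theta))=\bar g_1\alpha-\bar g_0\beta,$$
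where $\hat g_y=(1+O(\rho))\bar g_y$, $\bar g_1=1+O(\varepsilon)$ and $\bar g_0=\gamma(1+O(\varepsilon))$. Class 1 contributes
$$(\hat g_1-\bar g_1)\alpha+(\hat g_1-1)(S_1(I)-\alpha)+(S_1(I)-\Pi_1(I))$$
to $d_S-d_X$, and class 0 contributes the analogous expression with weight $-\gamma$.

Put $\mathcal K'=\mathcal K\cup\gamma\mathcal K$. Since $\gamma\sqrt\beta\le\sqrt s$ and $\gamma\,\omega_{\mathcal K}(\beta)\le\omega_{\gamma\mathcal K}(\gamma\beta)$, we obtain
$$|d_S-d_X|\le C\rho s+C\varepsilon H^2(1+\sqrt s)+2\omega_{\mathcal K'}(s).\tag{5}$$

Call $\alpha$ *good* if $\alpha\ge H^{20}$ and $\alpha/k\notin[H^{-10},H^{10}]$ for all $k\in\mathcal K'$. Then $\omega_{\mathcal K'}(\alpha)\le2H^{-4}\sqrt\alpha$. For good $\alpha$ there are two cases.

- Suppose $\min\{\alpha,\gamma\beta\}<s/4$, so that $|\alpha-\gamma\beta|>s/2$. By (2) and (5), both $d_X$ and $d_S$ equal $\alpha-\gamma\beta+O(s/H)$. They therefore have the same sign.
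- Otherwise $s\le4\min\{\alpha,\beta\}=O(\varepsilon M)$, by the definition of a window. Hence $\rho s=O(H^{-4}\sqrt s)$, and (5) gives $|d_S-d_X|\le H^{-3}\sqrt\alpha$.

Let $\tilde X$ be $X$ with $(\Pi_1-\mu_1)([1,\theta])$ replaced by $B_1(F_1(\theta))$. The two cases and (3) show the following. If $\theta\in W$ is optimal with sign $\sigma$ for some perturbation, then
$$\sigma\tilde X(\theta')\le\sigma\tilde X(\theta)+H^{-2}\sqrt\alpha\tag{6}$$
for every $\theta'\in W$ such that $\alpha=|F_1(\theta)-F_1(\theta')|$ is good. Conditionally on $\Pi_0$, the process $\sigma\tilde X$ has the form required by Lemma 12.

### A.3 Localizing the optimal thresholds

Fix a window and a sign. Consider the nested grids of mesh $H^j$, $20\le j\le H$, on the $F_1$ axis. One interval of the coarsest grid contains all thresholds.

Call a level $j<H$ *good* if every number in $[H^j,H^{j+1}]$ is good. Each $k\in\mathcal K'$ spoils at most 22 levels. There are thus at most $44r$ bad levels and at most $44r+1$ maximal runs of good levels.

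Descend through the grids, counting the intervals that contain a threshold satisfying (6). A bad level multiplies the count by at most $H$. For a good run from mesh $H^{j'}$ down to mesh $H^j$, apply Lemma 12 with $u=H^j$ to the thresholds in each interval of length $H^{j'}$. A threshold satisfying (6) is a peak there, so the entire run multiplies the count by at most $200H^2$.

Over all windows, signs, runs and non-empty intervals, there are $e^{O(H)}$ applications of the lemma. They all succeed except with probability $e^{-cH^2}$. The thresholds that are optimal for some perturbation are then covered by $H^{Cr}$ short sets.

### A.4 Counting inside a short set

Let $\theta$ be optimal for a perturbation $S$, and let $x^-\le\theta<x^+$ be the adjacent values of $S$. For each class, one of these two values carries an example of that class. This is the Gini version of the boundary-point property of Fayyad and Irani [1992].

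To check it, suppose that both values carry only class 0. Moving an amount $x$ of class 0 to the left gives impurity
$$a+a'-\frac{a^2}{n_l+x}-\frac{a'^2}{n_r-x},$$
where terms with zero numerator are omitted. This is strictly concave because $a+a'>0$. Moving one of the two adjacent groups entirely across the threshold therefore strictly decreases the impurity. The result cannot be the trivial split, whose impurity is at least that of every split. This contradicts optimality.

Now take a short set with extremes $\theta_1\le\theta_2$, and a class $y$ with $F_y(\theta_2)-F_y(\theta_1)\le H^{30}$. Let $\Phi$ consist of $\theta_1$, $\theta_2$, and the numbers $x$ and $x-1$ for each value $x\in(\theta_1,\theta_2]$ of $\Pi_y^+$. By (2), $|\Phi|\le H^C$.

For an optimal $\theta$ in this set, the range $[x^-,x^+-1]$ meets $\Phi$. Indeed, either it contains $\theta_1$ or $\theta_2$, or both $x^-$ and $x^+$ lie in $(\theta_1,\theta_2]$ and the boundary-point property applies.

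No example of $S$ lies strictly between $x^-$ and $x^+$, so (4) shows that $F$ varies by at most $H^5$ on this range. Thus $|F(\theta)-F(\phi)|\le H^5$ for some $\phi\in\Phi$. For each $\phi$, this condition defines an interval whose mass, after its first element is removed, is at most $2H^5$. By (2), it contains at most $H^C$ marks and values of $\Pi^+$.

Each short set therefore contains at most $H^C$ plausible thresholds. The total failure probability is below $e^{-H}$ for large $H$. ∎

## Appendix B. Proof of Theorem 7

We twice use the following observation. Suppose that $t$ and $t'$ have the same structure and route a sample of size $n$ identically, and that they route a fresh input differently with probability at most $N/n$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$\Delta(t)\le2\Delta(t')+4N.\tag{7}$$

Write $\Delta_T$ for the supremum of $\Delta(t)$ over greedy trees of structure $T$, or 0 if there are none.

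### B.1 Structures with few leaves

**Proposition 13.** Let $\Lambda$ be any sufficiently large number, and let $n,\ell,G\le e^\Lambda$. Draw $n$ examples from a distribution $D$ on $[G]^\ell\times\{0,1\}$. If $T$ has at most $\Lambda$ leaves, then
$$\mathbb E\,e^{\Delta_T/128}\le49\,\ell^N\Lambda^{CP_T}.$$

*Proof.* The case $n=0$ is trivial, and the case $N=0$ follows from Lemma 4. Otherwise put $\mu=nD$ and $H=\lceil\Lambda^5\rceil$. Thresholds may be taken in $[G]$, so there are at most $e^{2\Lambda^2}$ trees. At each node, we use the notions of Section 5.1 after restricting to its region and projecting on its feature.

**Step 1: normal thresholds.** Process a greedy tree from the root down, lowering each threshold to the nearest normal one. This preserves the routing of the sample. Each move crosses no mark, so it reroutes $\mu$-mass less than 1.

Let $E_t$ be the event that $t$ is greedy with normal thresholds. By (7) and Lemma 4,
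$$\mathbb E\,e^{\Delta_T/128}\le1+C^L\sum_{j\in\mathbb Z^{2L}}e^{-\|j\|^2/8}\sum_tD_{t,j}^n(E_t),\tag{8}$$
where inadmissible terms are omitted. The vectors with $\|j\|_\infty>\Lambda^2$ contribute at most $C^Le^{-\Lambda^4/16}e^{2\Lambda^2}\le1$. We may therefore fix $j$ with $\|j\|_\infty\le\Lambda^2$.

**Step 2: one coupling for all trees.** We use a Poisson representation, as in Li and El Gamal [2018]. Take a Poisson process of pairs (example, positive time) with intensity $\mu\otimes\text{Lebesgue}$. Let $\Pi$ and $\Pi^+$ collect the examples arriving by times 1 and $H$.

Fix $t$, and let $f=\exp(j_Z/2\kappa_Z)$ on each cell $Z$. Divide each arrival time by the value of $f$ at its example, and let $S$ be the first $n$ examples in the new order. Then $S$ has law $D_{t,j}^n$.

Let $\tau$ be the $n$-th rescaled time. The variable $\tau\mu(f)$ is Gamma$(n)$, so it lies within $3\Lambda^3\sqrt n$ of $n$ except with probability $2e^{-\Lambda^3}$. Moreover, $\mu(f)\ge n/2$ and
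$$|\mu(f)-n|\le\sum_Zk_Z|j_Z|/\kappa_Z\le2\Lambda^3\sqrt n .$$
Hence $|\tau-1|\le10\Lambda^3/\sqrt n$. Since $\kappa_Z\le2\sqrt n$, we get $|\tau f-1|\le41\Lambda^3/\kappa_Z$ on $Z$. It follows that $S\subseteq\Pi^+$. It also follows that $S$ and $\Pi$ differ in $Z$ only at points whose original time is within $41\Lambda^3/\kappa_Z$ of 1.

Round each $\kappa_Z^2$ up to a power of 4. Let $\mathcal K_v$ be the set of rounded values for the $2L_v$ cells below $v$. For an interval and a class of mass $d$ at node $v$, the number of points in these time bands is Poisson with mean at most
$$\sum_{Z\text{ below }v}82\Lambda^3\,\frac{\min\{d,k_Z\}}{\kappa_Z}\le\frac{\omega_{\mathcal K_v}(d)}6 .$$
It exceeds $\omega_{\mathcal K_v}(d)$ with probability at most $2^{-H}$. By a union bound, $S$ is a perturbation at every node of $t$, except with probability $3e^{-\Lambda^3}$.

Call $t$ *plausible* if all its thresholds are plausible. We have shown that
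$$D_{t,j}^n(E_t)\le\Pr(t\text{ is plausible})+3e^{-\Lambda^3}.$$

**Step 3: counting plausible trees.** Except with probability $\Lambda e^{2\Lambda^2-H}$, the conclusion of Theorem 6 holds at every node of every tree. There are at most $(2\Lambda)^{2L}$ vectors of rounded values, and fixing one fixes every $\mathcal K_v$.

Now choose the rules from the root down. The earlier choices determine the region of $v$. There are $\ell$ features, and each has at most $H^{CL_v}$ plausible thresholds. Adding the exceptional events, each weighted by the total number of trees, gives
$$\sum_tD_{t,j}^n(E_t)\le(2\Lambda)^{2L}\ell^NH^{CP_T}+1 .$$
Insert this in (8) and use $L\le P_T$. ∎

### B.2 Proof of the theorem

Put $g=\lceil\ell m^2/\delta\rceil$. Using its quantiles, divide each feature's axis into at most $G=2g+1$ intervals, each of which is a single point or has probability at most $1/g$. With probability at least $1-\delta/2$, no interval other than a single point contains two examples.

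On this event, replacing values by interval indices preserves the order and the ties in the sample. Every threshold can be moved to a boundary of its interval without changing its split. By (7), it suffices to prove the theorem, with failure probability $\delta/2$, for distributions on $[G]^\ell\times\{0,1\}$.

Multiply $\Lambda$ by a constant so that Proposition 13 applies. This changes $\Gamma$ by at most a constant factor.

Fix $T$, and call a node *large* if $L_v\ln\Lambda>\Lambda$. Every ancestor of a large node is large. If there are $N_0$ large nodes, removing them leaves $N_0+1$ subtrees, each with at most $\Lambda$ leaves.

Fix one of the at most $e^{2\Lambda N_0}$ choices of rules at the large nodes. This fixes the regions $A$ of the subtrees. Let $\Delta_0$ be the deviation of the partition into these regions. Let $\Delta_A$ be the largest deviation of a greedy subtree in $A$, computed for $D(\cdot\mid A)$ and the $S(A)$ examples in $A$. For a cell $Z$ in $A$,
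$$\sqrt{S(Z)}-\sqrt{mD(Z)}=\Big(\sqrt{S(Z)}-\sqrt{S(A)D(Z\mid A)}\Big)+\sqrt{D(Z\mid A)}\Big(\sqrt{S(A)}-\sqrt{mD(A)}\Big).$$
Hence every greedy tree with these rules has $\Delta(t)\le2\Delta_0+2\sum_A\Delta_A$.

Given the counts $S(A)$, the regions hold independent samples from their conditional distributions. Apply Proposition 13 conditionally in each region, and then Lemma 4 to $\Delta_0$. Summing over the rules at the large nodes gives
$$\mathbb E\,e^{\Delta_T/256}\le e^{2\Lambda N_0}\,343^{N_0+1}\,\ell^N\prod_{v\text{ not large}}\Lambda^{CL_v}\le e^{C(1+\Gamma(T))}.$$
Apply Markov's inequality with failure probability $8^{-N}\delta/4$. There are at most $4^N$ structures with $N$ nodes, so these probabilities sum to at most $\delta/2$. ∎

## Appendix C. Proof of Theorem 9

We first force CART to grow the structure $T$, and then give one construction for each term. Throughout, $o(1)$ refers to $N\to\infty$.

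Each feature that we use is owned by one node, and the unused features are constant. Negating a node's features exchanges its children. We may therefore assume that every left child has at least as many leaves as its sibling.

### C.1 Forcing the structure

Give each node and leaf a *class*, namely the parity of the number of right turns leading to it. For a leaf $A$, let $h(A)$ be the depth reached just after its last right turn, or 0 if there is none.

Let $R\ge N$, put $\varepsilon=R^{-3}$, and suppose that $m\ge R^{3N+10}$. For each leaf $A$, create a *bulk atom* of its class with weight proportional to $\varepsilon^{h(A)}$. On this atom, a feature owned by $v$ equals 1 if $A$ is in the right subtree of $v$, and 0 otherwise. We also allow *extra atoms*, with features in $[0,1]$ and total mass at most $R/(100m)$.

With probability $0.99-o(1)$, there are at most $R$ extra examples, and each bulk count is within a factor 2 of $m\varepsilon^{h(A)}$. Work on this event.

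Suppose that the bulk examples at a node $v$ of depth $h$ are exactly those of its leaves. Every split on a feature owned by $v$ routes them correctly. Each child then receives at least $m\varepsilon^{h+1}/2$ examples from its leftmost leaf, and at most $3Lm\varepsilon^{h+2}$ other examples. The children have opposite classes, so the impurity decreases by at least $m\varepsilon^{h+1}/8$.

A split on any other feature has a side with at most $3Lm\varepsilon^{h+2}$ examples, and the decrease never exceeds the size of a side. Hence CART uses a feature owned by $v$. By induction, the CART tree has a pruning $t$ of structure $T$.

A child with $n'$ examples, of which $e$ have the wrong class, has impurity $e-e^2/n'$. Here $e/n'=O(L\varepsilon)$. Two splits on features owned by $v$ differ on at most $R$ examples, so their quadratic terms differ by $O(RL\varepsilon)<1$. CART therefore minimizes the total number of wrong-class examples in the two children.

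Define the *score* of a group of examples at $v$ as the number that have the class of $v$ minus the number that do not. We have shown that **CART maximizes the total score of the extra examples sent left**.

By Le Cam's inequality, the counts of the extra atoms are within total variation $R^2/m$ of independent Poisson variables. We treat them as such. A *block of size $k$* is a pair of atoms with the same input, one of each class, each with expected count $k$.

### C.2 The feature term

Put $s=\lfloor\log_2(\ell/N)\rfloor$. Attach $s$ blocks of size 1 to each node $v$. Give $v$ one feature for each subset of these blocks, equal on the blocks to the indicator of that subset. On the features of other nodes, the blocks copy the bulk atom of the leftmost leaf below $v$. We may take $R=200N(s+1)$.

Each block reaches its node and is sent to a child whose class is a majority class of the block. It then goes left until it reaches a leaf of that class.

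The cells whose class differs from that of their leaf have total mass $Ns/m$. Their total count is a sum of $Ns$ independent copies of $\min\{U,V\}$, where $U$ and $V$ are independent Poisson variables of mean 1. Since $\mathbb E\min\{U,V\}<1$, Chebyshev's inequality and the triangle inequality give $\Delta(t)\ge cNs$ with probability $0.99-o(1)$.

As $P_T\ge N\log_2N$, we have $Ns+2P_T\ge N\log_2\ell$. It remains to find a distribution with $\Delta(t)\ge cP_T$, since we can then use the better of the two.

### C.3 The path length term

Each node now owns one feature $x^v$. We make a single threshold perform a binary search, and deliver the result of each comparison to a different leaf.

**Choosing the nodes.** Call $v$ *eligible* if its left child $v'$ is a node, and let $v''$ be the left child of $v'$. We choose a family $\mathcal V$ of eligible nodes of the same class, with the pairs $\{v,v'\}$ disjoint.

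A leaf is *clean* if it has no right turn or its last right turn is made outside these pairs. Let $d_A$ count the $v\in\mathcal V$ for which $A$ is in the subtree of $v''$. We claim that $\mathcal V$ can be chosen so that
$$d:=\sum_{A\text{ clean}}d_A\ge P_T/256.\tag{9}$$

Select each node independently with probability $1/2$, and retain the eligible selected nodes that have no selected parent. Their pairs are disjoint. Fix an eligible $v$ and a leaf $A$ in the subtree of $v''$. For $v$ to be retained and $A$ to be clean, it suffices that $v$ is selected and that three nodes are not: the parent of $v$, the node of the last right turn of $A$, and that node's parent. None of these is $v$, so this has probability at least $1/16$.

Moreover, $L_{v''}\ge L_v/4$. The ineligible nodes have two leaves each, so they contribute at most $L$ to $P_T$, which is the contribution of the eligible root. Some selection therefore achieves $P_T/128$. Keeping the better class proves (9).

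**The extra atoms.** Number the leaves $1,\dots,L$. Put $Q=2^{10L}$ and $k_i=Q^{8(2L+i)}$ for $0\le i\le L$.

Fix $v\in\mathcal V$, and let $A_0<\dots<A_{K-1}$ be the leaves of the subtree of $v''$. *Position $p$ on $v$* means $x^v=p/2^K$, and *position $p$ on $v'$* means $x^{v'}=1-p/2^{K+1}$. Let $\nu(p)$ be the exponent of the largest power of 2 dividing $p$. Add the following atoms.

1. For $1\le p<2^K$, add a block of size $k_{A_{\nu(p)}}$ at position $p$ on $v$ and position $p+2^{\nu(p)}$ on $v'$. Its other features copy the bulk atom of $A_{\nu(p)}$.
2. For $1\le p<2^K$, add two atoms of expected count $2k_0$ at position $p$ on $v$. One has the class of $v$ and $x^{v'}=0$. The other has the opposite class and position $p$ on $v'$.
3. For $1\le p\le2^K$, add an atom of the class of $v$ and expected count $k_0$, with $x^v=0$ and position $p$ on $v'$.

We call the atoms in items 2 and 3 *markers*. Their other features copy the bulk atom of $A_0$. There are at most $\sqrt Q$ extra atoms overall, and we may take $R=Q^{25L}$. The hypothesis on $m$ gives $m\ge R^{3N+10}$.

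With probability $1-o(1)$, every extra count is within $Q$ standard deviations of its mean, and every block of size $k$ has a score of absolute value at least $\sqrt k/Q$. The first statement is Chebyshev's inequality. The second holds because a Poisson variable of mean $k$ takes each value with probability $O(1/\sqrt k)$.

On this event, the absolute score of a block of size $k$ exceeds the total fluctuation of all markers and smaller blocks, which is at most $Q^{3/2}\sqrt{2k}/Q^4$.

**The two splits.** At $v$, CART sends left the positions up to some $J\in\{0,\dots,2^K-1\}$. Each position has expected score zero. By the preceding domination, $J$ is found by binary search: test the block in the middle of the current dyadic range, and keep the upper half exactly when its score is positive. One block of each size is tested.

At $v'$, the opposite-class marker at position $p$ is present exactly when $p\le J$. All fluctuations together are at most $Q^{12L+2}<k_0$. Thus position $p$ has negative score for $p\le J$ and positive score for $p>J$, and CART sends left exactly the positions $p>J$.

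Consequently, block $p$ reaches $v''$ exactly when $p\le J<p+2^{\nu(p)}$. Equivalently, it was tested and had positive score. It then reaches the leaf $A_{\nu(p)}$. Those atoms added for $v$ that turn right at $v$ or $v'$ go left thereafter, so they end in leaves that are not clean.

**The deviation.** Let $A$ be a clean leaf with $d_A\ge1$, and let $Z$ be its cell of the class opposite to its own. This cell receives only markers and at most $d_A$ blocks of size $k_A$. Hence $S(Z)+mD(Z)\le Cd_Ak_A$, and
$$Y_A:=\frac{S(Z)-mD(Z)}{\sqrt{k_A}}=\sum_v\xi_{v,A}+O(1/Q).$$
The sum has $d_A$ terms. For the block of size $k_A$ tested at $v$, the variable $\xi_{v,A}$ is its standardized count in the class of $Z$, multiplied by the indicator that its score is positive.

Each tested block is chosen using only previously tested blocks, so all the $\xi_{v,A}$ are independent. Their second moments are at most 1. By the central limit theorem, their means are $\sigma_A\big(1/(2\sqrt\pi)+o(1)\big)$ for a sign $\sigma_A$. This sign does not depend on $v$, because all nodes of $\mathcal V$ have the same class.

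Chebyshev's inequality now gives $\sum_A\sigma_AY_A\ge d/5$ with probability $1-o(1)$. By Cauchy–Schwarz and (9),
$$\Delta(t)\ge c\sum_A\frac{Y_A^2}{d_A}\ge\frac cd\Big(\sum_A\sigma_AY_A\Big)^2\ge cP_T .$$
All the events used hold together with probability $0.99-o(1)$, which exceeds $1/2$ for large $N$. ∎
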